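# The Noise Complexity of Stadium's Two-Layer Mixnet

Claude

*Autonomous unpublished manuscript*

## Abstract

Messaging systems that hide metadata with differential privacy pay for it in noise messages. Stadium routes traffic through $m$ input chains and $m$ output chains, which exposes about $m^2$ counters. Up to logarithms, covering each counter separately for $k$ rounds takes $m^2k$ messages per round with Poisson noise, and $m^2\sqrt k$ with Laplace-type noise.

This paper determines how much noise the network needs in Stadium's idealized model, assuming an honest server in every chain. For fixed chain length, fixed $\epsilon\le1$, fixed small $\delta$, and $k$ above a constant, the optimal expected noise per round is
$$\Theta\Big(\sqrt k+\min\{m^{4/3}k^{1/3},\ m^{5/3}k^{1/6}\}\Big).$$
The servers can generate this noise without coordinating. The lower bound holds for every noise distribution that is independent of the users' choices, even one correlated across links and rounds. We also show that Stadium's Poisson noise needs $\Omega(k)$ messages per round, however it is analyzed.

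## 1 Introduction

Encryption conceals what two people say, but someone watching the network can still tell that they are talking. Vuvuzela [2] limits this leak by adding noise messages until the visible traffic counts are differentially private. Stadium, due to Tyagi et al. [1], spreads the work over $m$ parallel chains of servers, which messages cross in two layers. Noise is shuffled and verified like real traffic, so its volume is a basic cost of the system.

Parallelism gives the adversary $\Theta(m^2)$ quantities to count. Stadium's guarantee rests on the theorem that Poisson noise of mean $t$ hides one counter with $\epsilon$ roughly $t^{-1/2}$ [1, Theorem 1]. Applied to every counter over $k$ rounds, at fixed privacy parameters, this calls for $\tilde O(m^2k)$ noise messages per round. Truncated Laplace noise and its later refinements [2, 3, 4] bring the figure to $\tilde O(m^2\sqrt k)$. Finer accounting can lower these figures, but the analyses we know all place noise on every link, and none identifies the minimum.

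We find the minimum. Suppose every chain has an honest server, and fix the chain length, $\epsilon\le 1$ and a small enough $\delta$. For $k$ above a constant, the optimal noise has three regimes, shown here up to constant factors.

| Rounds | Optimal noise per round | Saving over $m^2\sqrt k$ |
|---|---|---|
| $k\le m^2$ | $m^{4/3}k^{1/3}$ | $m^{2/3}k^{1/6}$ |
| $m^2\le k\le m^5$ | $m^{5/3}k^{1/6}$ | $(mk)^{1/3}$ |
| $k\ge m^5$ | $\sqrt k$ | $m^2$ |

When $k\ll m^2$, most links carry no noise at all. When $k\ge m^5$, the whole network needs the same order of noise as a single chain. These results are asymptotic. We have not optimized constants, and we make no claim about a particular deployment size.

The paper makes three contributions:

- A noise protocol that attains these rates, with a joint privacy analysis of all observable variables.
- A matching lower bound for all noise that is independent of the users' choices, and an $\Omega(k)$ lower bound for Poisson noise.
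- Bounds for varying privacy parameters. For small $\delta\le\epsilon^2$ they match up to the chain length and a factor $O(\log^{3/2}(mk/\delta))$.

## 2 Goals

### 2.1 Threat Model

There are $m$ servers, arranged in $m$ chains of length $\ell$, and each server fills $\ell$ positions. A message crosses an input chain, then an output chain, and ends at a dead drop. Users choose their output chains uniformly, independently and secretly. Two users in a conversation address the same dead drop, and an idle user addresses a fresh one.

We idealize the cryptography as the analysis in [1, §6] does. A chain with an honest server hides its permutation, honest noise cannot be removed, and independently chosen dead drops never collide. The adversary can discount its own messages. Its *view* of a round then consists of:

- the number of messages that each user and each server hands to each input chain;
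- the number $N_{ai}$ of messages passing from input chain $a$ to output chain $i$;
- the number $\beta_{ij}=\beta_{ji}$ of dead drops accessed exactly twice, from output chains $i$ and $j$.

In our protocol, as in Stadium, the single-access counts are determined by $N$ and $\beta$.

Before each round, using all it has seen, the adversary may block users and choose their input chains. Privacy may not rely on the traffic of uninvolved users, who could be absent or corrupt. The corrupt servers are fixed before the round. For the upper bound we assume that **every chain contains an honest server**.

### 2.2 Privacy

In each round Alice's *action* is to stay idle or to talk to an honest peer, who would otherwise be idle. These are the cover stories of [1, Appendix D].

**Definition 1.** The system is $(\epsilon,\delta)$-private for $k$ rounds if, for every adversary, any two sequences of $k$ actions yield distributions $P,P'$ of views with $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$.

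### 2.3 Scalability

Noise has *budget* $n$ if the expected number of noise messages in each round is at most $n$. It is *oblivious* if the noise of all $k$ rounds is jointly independent of the users' actions and routes. Our goal is the smallest budget. Put
$$\Phi(m,K)=\sqrt K+\min\{m^{4/3}K^{1/3},\,m^{5/3}K^{1/6}\},\qquad L=\ln(100mk/\delta).$$
Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

**Theorem 1.** *There are absolute constants $\delta_0,K_0>0$ such that the following hold for all $m,k,\ell\ge1$, $0<\epsilon\le1$ and $0<\delta\le1/2$.*

*(a) If every chain contains an honest server, the protocol of Section 4 is $(\epsilon,\delta)$-private for $k$ rounds, using oblivious noise with budget*
$$C\ell\cdot\min\big\{\Phi(m,k/\delta^2),\ L^{3/2}\,\Phi(m,k/\epsilon^2)\big\}.$$

*(b) Let $\delta\le\delta_0$ and $K=k/(\epsilon^2+\delta)\ge K_0$. Any oblivious noise that is $(\epsilon,\delta)$-private for $k$ rounds has budget $n\ge c\,\Phi(m,K)$. This holds even if all servers are honest and users choose input chains uniformly.*

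*(c) If, in addition to the hypotheses of (b), the number of noise pairs in each round is Poisson distributed, then $n\ge cK$.*

For fixed $\ell$, $\epsilon$ and $\delta\le\delta_0$, parts (a) and (b) give the rate $\Theta(\Phi(m,k))$ of Section 1.

## 3 Overview

**A conversation is a path.** Let Alice and Bob enter at chains $a,b$ and leave at chains $I,J$. Their messages increment $N_{aI}$ and $N_{bJ}$ in any case. A conversation also increments $\beta_{IJ}$, which completes a path of three edges from $a$ to $b$.

**Three leaks multiply.** With about $\rho$ noise messages per counter, an increment can be hidden up to $\chi^2$-divergence of order $\min\{\rho^{-1},\rho^{-2}\}$. The path has three edges and $m^2$ possible positions, which suggests a divergence of $m^{-2}\min\{\rho^{-3},\rho^{-6}\}$. Setting this to $1/k$ gives the two mixed terms of $\Phi$. To achieve it we must also hide the row sums and the total of $\beta$. The total accounts for the term $\sqrt k$.

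**Counting paths against arbitrary noise.** The matching attack counts weighted paths from $a$ to $b$. Correlated noise could make a plain count fluctuate widely, so the adversary uses weight matrices of bounded operator norm.

**Outline.** Section 4 defines the noise and Section 5 proves Theorem 1(a). Section 6 proves parts (b) and (c). The longer proofs are in the appendices.

## 4 Hiding Observable Variables

### 4.1 Noise Distributions

We use Poisson variables whose rates are random and secret. Fix an integer $p\ge2$. To sample from the distribution $Q_t$ of *scale* $t>0$, draw
$$\Theta\sim1+\mathrm{Beta}(2p+1,2p+1),\qquad Z\sim\mathrm{Pois}(t\Theta).$$
The mean is $3t/2$.

Let $A\ge8$ be a large absolute constant. The two bounds in Theorem 1(a) come from two settings:

- **Setting I:** $p=2$, $K=k/\delta^2$, $\lambda=A$.
- **Setting II:** $p=\lceil2L\rceil$, $K=k/\epsilon^2$, $\lambda=Ap^{3/2}$.

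In both, put $\rho=\lambda\Phi(m,K)/m^2$, $d=m\rho$ and $t_0=\lambda\sqrt K$. The definition of $\Phi$ gives
$$K\le m^2:\qquad m^2\rho^3\ge\lambda^3K,\qquad d\ge\lambda\sqrt K,\tag{1}$$
$$K>m^2:\qquad m\rho^3\ge\lambda^3\sqrt K,\qquad m^{3/2}\rho^2\ge\lambda^2\sqrt K.\tag{2}$$
The second part of (1) follows from $d^3\ge\lambda^3mK$. The second part of (2) is the geometric mean of the first part and $m^2\rho\ge\lambda\sqrt K$. In both cases $d\ge\lambda(mK)^{1/6}$ and $t_0\le md$.

**Noise covering $N$.** The *link job* of input chain $a$ draws two independent vectors $S,S'\sim Q_\rho^{\otimes m}$. For each $i$ it sends $S_i+S'_i$ messages along the route $(a,i)$, each to a fresh dead drop.

**Noise covering $\beta$.** We build an $m\times m$ matrix $\Gamma$ of tokens. A token in cell $(i,j)$ stands for a pair of messages that reach one dead drop from output chains $i$ and $j$. All the following draws and placements are independent.

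- Place $Z_0\sim Q_{t_0}$ tokens in uniformly random cells.
- For each $i$, place $Z_i\sim Q_d$ tokens in uniformly random cells of row $i$.
- For each $j$, place $Z'_j\sim Q_d$ tokens in uniformly random cells of column $j$.
- For each $(i,j)$, place $Z_{ij}\sim Q_\rho$ tokens in that cell.

### 4.2 Generating the Noise

Split $\{1,\dots,m\}$ into groups of $\lceil L/\rho\rceil$ consecutive indices, the last possibly smaller. The *pair job* of a group $G$ places the tokens of $Z_i$, $Z_i'$ and $Z_{i1},\dots,Z_{im}$ for $i\in G$. One further pair job handles $Z_0$.

Pair jobs pad their traffic so that it reveals nothing about $\Gamma$. Let $\mu_i$ be the expected number of messages that a job's tokens would need at output chain $i$ if every $\Theta$ equalled 2. The job sends exactly $\lceil2\mu_i+4L\rceil$ messages to output chain $i$, over fixed public routes. It pairs them according to its tokens and gives the others fresh dead drops. If there are too few messages, the job *overflows* and pairs none.

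Each chain receives its own link job and at most two pair jobs. Every server of the chain runs an independent copy of each of these jobs in every round.

**Theorem 2.** *The protocol has budget $C\ell\lambda\Phi(m,K)$, and each server sends at most $C\ell(d+mL+t_0)$ noise messages per round in expectation. If one honest copy of each job is designated before each round, the probability that a designated copy overflows within $k$ rounds is at most $\delta/8$.*

*Proof.* See Appendix A. □

## 5 Privacy Analysis

We begin with one counter. Let $q_t$ be the mass function of $Q_t$, with $q_t(-1)=0$. Define the *score* $\xi_t(z)=q_t(z-1)/q_t(z)-1$. For bounded $\varphi$ and $Z\sim Q_t$,
$$\mathbb E[\varphi(Z+1)-\varphi(Z)]=\mathbb E[\varphi(Z)\xi_t(Z)].\tag{3}$$
In particular the score has mean zero. Write $\sigma_t^2$ for its variance.

**Theorem 3.** *For every $t>0$ and integer $z\ge0$,*
$$1+\xi_t(z)\ge\frac z{2t},\qquad\sigma_t^2\le\frac1t,\qquad\|\xi_t(Z)\|_p\le\frac{12p}t.$$

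*Proof.* See Appendix B. □

The last bound decays as $1/t$, while the score of a plain Poisson variable has standard deviation $1/\sqrt t$.

We next study one round through a *reduced view*. Let $S,S'\sim Q_\rho^{\otimes m}$, the matrix $\Gamma$, and the uniform indices $I,J$ be independent. Put $R=S+e_I$ and $R'=S'+e_J$, where $e$ denotes a unit vector or matrix. Let $P_0$ be the law of $(R,R',\Gamma)$ and $P_1$ the law of $(R,R',\Gamma+e_{IJ})$. Section 5.4 shows that it suffices to compare these two laws.

### 5.1 Input Chains

Write the posterior distributions of the output chains as
$$\Pr[I=i\mid R]=\tfrac1m+x_i,\qquad\Pr[J=j\mid R']=\tfrac1m+y_j.$$
The vectors $x,y$ are independent and identically distributed. They always satisfy $\|x\|_1\le2$ and $\|x\|_2\le1$.

**Theorem 4.** *We have $\mathbb E\|x\|_2^2\le4\sigma_\rho^2/m$. If $d\ge8p$, then $\|x\|_\infty\le300p/d$ except with probability $2\sqrt m\,e^{-p/2}$.*

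*Proof.* See Appendix C. □

### 5.2 Output Chains

Let $\xi_0,\xi_i,\xi'_j,\xi_{ij}$ be the scores of $Z_0,Z_i,Z_j',Z_{ij}$ at their respective scales. Define
$$W=\xi_0+\sum_ix_i\xi_i+\sum_jy_j\xi_j'+\sum_{i,j}x_iy_j\xi_{ij}.\tag{4}$$

**Theorem 5.** *For every event $E$, $\ P_1(E)-P_0(E)=\mathbb E[W\,\mathbf 1_E(R,R',\Gamma)]$.*

*Proof.* Condition on $R,R'$. Put $\varphi=\mathbf 1_E(R,R',\cdot)$ and $D_{ij}=\mathbb E[\varphi(\Gamma+e_{ij})-\varphi(\Gamma)]$. The conditional difference of the two probabilities is
$$\sum_{i,j}\Big(\frac1{m^2}+\frac{x_i}m+\frac{y_j}m+x_iy_j\Big)D_{ij}.$$
Incrementing $Z_0$ adds a token in a uniform cell, so (3) gives $m^{-2}\sum_{i,j}D_{ij}=\mathbb E[\varphi(\Gamma)\xi_0]$. Incrementing $Z_i$, $Z_j'$ or $Z_{ij}$ gives, in the same way,
$$\frac1m\sum_jD_{ij}=\mathbb E[\varphi(\Gamma)\xi_i],\qquad\frac1m\sum_iD_{ij}=\mathbb E[\varphi(\Gamma)\xi'_j],\qquad D_{ij}=\mathbb E[\varphi(\Gamma)\xi_{ij}].$$
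Substitute these and average over $R,R'$. □

### 5.3 Composing the Two Layers

The cell scores $\xi_{ij}$ come from the smallest scale $\rho$, but in (4) they are damped by both $x$ and $y$. This yields the guarantee for one round.

**Theorem 6.** *In Setting I, $\chi^2(P_1\|P_0)\le C/(A^2K)$. In Setting II, with $A$ large enough and $\eta=1/(100\sqrt{pK})$, every event $E$ satisfies*
$$|P_1(E)-P_0(E)|\le\eta P_0(E)+5\sqrt m\,e^{-p/2}.$$

*Proof.* See Appendix D. □

### 5.4 Malicious Servers

Designate one honest copy of every job. Consider the *ideal* system, in which $\beta$ counts the designated tokens even after an overflow. By Theorem 2, the real and ideal $k$-round views are within total variation distance $\delta/8$, for any sequence of actions.

Fix the history before a round, and compare the actions "idle" and "talk to Bob" in the ideal system. If Alice or Bob is blocked, the two views have the same law. Otherwise, let $a,b$ be their input chains. Take $S$ to be the first vector of the designated link job of $a$, and $S'$ the second vector of the designated link job of $b$. These are independent even if $a=b$.

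The view can now be simulated from the reduced view:

- The routes used by pair jobs are fixed.
- The vectors $S,S'$ and the two users contribute $R$ and $R'$ to rows $a$ and $b$ of $N$.
- The volumes injected for $S$ and $S'$ are $\sum_iR_i-1$ and $\sum_jR_j'-1$.
- The contribution to $\beta$ is the token matrix with the order of each pair forgotten.
- All other traffic is independent of the reduced view and has the same law under both actions.

The bounds of Theorem 6 survive post-processing, so they hold for the ideal view of the round.

If a chain is instead entirely corrupt with probability at most $f^\ell$, as in [1, §7.4], a union bound adds $kmf^\ell$ to $\delta$.

### 5.5 Communication Rounds

*Proof of Theorem 1(a).* Theorem 2 gives the budget. For privacy, we compare any two actions through the idle action.

**Setting I.** The Hellinger distance, defined by $\mathsf H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$, is a metric with $\mathrm{TV}\le\mathsf H$ and $\mathsf H^2\le\chi^2$. So after any history, the ideal views of a round under two actions have $\mathsf H^2\le C/(A^2K)$.

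Lower bounds on the affinity $\sum\sqrt{PP'}=1-\mathsf H^2/2$ multiply across adaptive rounds, by summing out the last round and inducting. After $k$ rounds, therefore, $\mathsf H^2\le Ck/(A^2K)=C\delta^2/A^2$. For large $A$ the ideal views are within total variation $\delta/2$, and the real views are within $\delta$.

**Setting II.** Two applications of Theorem 6 show that an ideal round is $(\epsilon_1,\delta_1)$-private with $\epsilon_1=3\eta$ and $\delta_1=15\sqrt m\,e^{-p/2}$. By advanced composition [15, Theorem 3.20], $k$ adaptive rounds are
$$\Big(\epsilon_1\sqrt{2k\ln(1/\delta')}+k\epsilon_1(e^{\epsilon_1}-1),\ k\delta_1+\delta'\Big)\text{-private}$$
for any $\delta'>0$. Take $\delta'=e^{-p}$. Since $\eta=\epsilon/(100\sqrt{pk})$ and $e^{-p/2}\le\delta/(100mk)$, the two parameters are at most $\epsilon$ and $0.16\,\delta$. Passing to the real system adds at most $(1+e)\delta/8$ to the second, which leaves it below $\delta$. □

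## 6 Necessary Noise Volumes

Now let the noise be arbitrary and oblivious, with budget $n$. Alice and Bob are the only users, and they pick input chains uniformly and independently in each round. A *statistic* $F$ is a function of one round's view and fresh coins. Its *gap* is the random variable
$$g=\mathbb E[F\mid\text{talk, noise}]-\mathbb E[F\mid\text{idle, noise}].$$
Call $F$ an *$(s,D,v)$-test* if $\mathbb Eg\ge s>0$, if $|g|\le Ds$ always, and if $\mathbb EF^2\le v$ under both actions.

**Theorem 7.** *Suppose every round has an $(s,D,v)$-test and the system is $(\epsilon,\delta)$-private for $k$ rounds, with $\epsilon\le1$ and $0<\delta\le1/(8D^2)$. Then $k/(\epsilon^2+\delta)\le64v/s^2$.*

*Proof.* See Appendix E. □

**Theorem 8.** *If $m\ge4$, every round has an $(s,D,v)$-test in which $D$ is an absolute constant, $s$ and $v$ depend only on $m$ and $n$, and*
$$v/s^2\le C\max\{1,\ n^3/m^4,\ n^6/m^{10}\}.$$

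*Proof.* See Appendix F. □

*Proof of Theorem 1(b) and (c).* Let $Y$ be the number of dead drops accessed twice in a round. Its noise part $Y_0$ has mean at most $n/2$.

Take $F=\min\{Y,\lfloor n\rfloor+1\}$. Its gap is $\mathbf 1[Y_0\le\lfloor n\rfloor]$, so by Markov's inequality it is a $(\frac12,2,(n+1)^2)$-test. Theorem 7 gives $K\le256(n+1)^2$, and hence $n\ge\sqrt K/32$ for large $K_0$. This proves (b) when $m\le3$, since then $\Phi(m,K)\le6\sqrt K$.

For $m\ge4$ and large $K_0$, Theorems 7 and 8 give $K\le C\max\{n^3/m^4,n^6/m^{10}\}$. Thus $n\ge c\min\{m^{4/3}K^{1/3},m^{5/3}K^{1/6}\}$. Averaging the two lower bounds proves (b).

If $Y_0$ is Poisson, then $Y-\mathbb EY_0$ is a $(1,1,n/2+1)$-test. So $K\le32n+64$, which proves (c). □

**Consequence for the original analysis.** The argument in [1, §7.3] discounts the leakage of an output chain by the probability of guessing that chain. Up to logarithms, it would make $k/m$ Poisson noise messages sufficient once $k\ge m^3$. Part (c) shows that this discount cannot hold in general. The adversary can add up all the double-access counts without guessing anything.

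## 7 Related Work

**Private messaging.** The network, its observable variables, and the use of single and paired noise messages come from Stadium [1], which builds on Vuvuzela [2]. Theorem 1(c) is independent of the method of analysis, so it also constrains refined analyses of the same Poisson noise. Karaoke [9] and the protocols of Ando, Lysyanskaya and Upfal [10] use longer routes, which our lower bound does not cover. The anonymity trilemma [13] bounds bandwidth and latency for general protocols in a different model.

**Parallel mixing.** Goodrich and Mitzenmacher [11], and recently Ingo, Druschel and Garg [12], bound the variance of the adversary's posterior on a message's location. Theorem 4 controls a quantity of this kind. Their guarantees come from other users' traffic, and they do not optimize noise for dead-drop counts.

**One-sided noise.** Case, Honaker and Movahedi [3] and Xiao et al. [4] study non-negative noise for a counter. Ghazi et al. [5] use negative binomial noise, which is a Poisson mixture, so random rates are not new. We use a bounded mixture to keep padding cheap. The role of Fisher information under many compositions appears in [8].

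**Amplification by random placement.** The closest work in technique is that of Feldman, McMillan and Talwar [6], building on random allocation [7]. They show that placing a record in a random batch reduces the number of independent dummies needed per batch. Here the location of the sensitive increment is itself partly exposed by two other families of counters. That feature produces the exponents in $\Phi$.

**Proof tools.** The expansion behind (4) is Hoeffding's decomposition [19]. Theorem 7 follows the fingerprinting method [14] of correlating the output with random secret bits. Appendix F uses the Poisson identity from the Stein–Chen method [20].

## 8 Conclusion

With an honest server in every chain, fixed chain length, fixed $\epsilon\le1$, fixed small $\delta$ and $k$ above a constant, Stadium's network needs $\Theta(\Phi(m,k))$ oblivious noise messages per round. We have not determined whether the factor $\ell$ is necessary, or the exact dependence on $\delta$. The corresponding rates for networks with more layers also remain open.

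## A Noise Volume and Overflow

This appendix proves Theorem 2. First, $L\le2d$. In Setting I this follows from $L\le5+\ln(mK)\le11(mK)^{1/6}$, and in Setting II from $L\le p\le d$.

A link job sends $3d$ messages in expectation. A pair job whose scales sum to $T$ has $\sum_i\mu_i=4T$, so it sends at most $8T+5mL$ messages. A group job has $T=3|G|d\le3(d+mL)$, and the remaining pair job has $T=t_0$. Each server runs at most $3\ell$ jobs, which gives the bound per server.

There are at most $d/L+2$ pair jobs. One copy of every job therefore sends, in expectation, at most
$$3md+8(3md+t_0)+5mL(d/L+2)\le Cmd=C\lambda\Phi(m,K)$$
messages, and there are $\ell$ copies.

Given the rates, a job's token matrix has independent Poisson entries. Its demand at output chain $i$ is the sum of row $i$ plus the sum of column $i$. These two Poisson variables have total mean at most $\mu_i$. Since $\mathbb Ee^{\mathrm{Pois}(\mu)}\le e^{2\mu}$, each exceeds twice its mean plus $2L$ with probability at most $e^{-2L}$. A union bound over rounds, jobs and chains gives overflow probability at most $2k(m+1)me^{-2L}\le\delta/8$. □

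## B Poisson Noise with a Random Rate

This appendix proves Theorem 3. Let $\pi_\mu$ be the mass function of $\mathrm{Pois}(\mu)$. Since $\pi_\mu(z-1)=\pi_\mu(z)\,z/\mu$,
$$1+\xi_t(Z)=\mathbb E\big[Z/(t\Theta)\,\big|\,Z\big].$$
The first claim follows from $\Theta\le2$. Jensen's inequality gives the second:
$$\sigma_t^2\le\mathbb E\big(Z/(t\Theta)-1\big)^2=\mathbb E[1/(t\Theta)]\le1/t.$$

For the third, use $\pi_\mu(z-1)-\pi_\mu(z)=\partial_\mu\pi_\mu(z)$. The density $\phi$ of $\Theta$ vanishes at 1 and 2, so integration by parts gives
$$q_t(z-1)-q_t(z)=-\frac1t\int_1^2\phi'(\theta)\,\pi_{t\theta}(z)\,d\theta.$$
With $B=\Theta-1$, this says
$$\xi_t(Z)=\frac{2p}t\,\mathbb E\Big[\frac1{1-B}-\frac1B\,\Big|\,Z\Big].$$
The Beta integral gives
$$\mathbb EB^{-p}=\prod_{j=1}^p\frac{4p+2-j}{2p+1-j}\le3^p,$$
and $1-B$ has the same law as $B$. By Jensen's and Minkowski's inequalities, $\|\xi_t(Z)\|_p\le(2p/t)\cdot6$. □

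## C The Posterior on the Output Chain

This appendix proves Theorem 4. Put $\zeta_i=\xi_\rho(R_i)$, let $\bar\zeta$ be the average of the $\zeta_i$, and let $r=1+\bar\zeta$. The law of $R$ has density $r$ with respect to $\mathbb Q=Q_\rho^{\otimes m}$. By Bayes' rule,
$$x_i=\frac{\zeta_i-\bar\zeta}{mr}.$$

Under $\mathbb Q$ the $\zeta_i$ are independent, with mean zero and variance $\sigma_\rho^2$. We split $\mathbb E\|x\|_2^2=\mathbb E_{\mathbb Q}[r\|x\|_2^2]$ into two parts. The event $r\ge1/2$ contributes at most $2m^{-2}\,\mathbb E_{\mathbb Q}\sum_i\zeta_i^2=2\sigma_\rho^2/m$. Its complement contributes at most $\frac12\mathbb Q(|\bar\zeta|>\frac12)\le2\sigma_\rho^2/m$, by Chebyshev's inequality. This proves the first claim.

For the second, call $R$ *good* if $\sum_iR_i\ge d/2$ and $|\zeta_i|\le12ep/\rho$ for all $i$. For good $R$, Theorem 3 gives $r\ge\sum_iR_i/(2d)\ge1/4$. Hence $|x_i|\le96ep/d\le300p/d$.

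Under $\mathbb Q$, the sum $\sum_iR_i$ stochastically dominates $\mathrm{Pois}(d)$. A Chernoff bound and Markov's inequality for $p$-th moments give
$$\mathbb Q(\text{not good})\le e^{-d/8}+me^{-p}\le2me^{-p}.$$
Also $\mathbb E_{\mathbb Q}r^2=1+\sigma_\rho^2/m\le1+1/d\le2$. By Cauchy–Schwarz, $R$ fails to be good with probability at most $2\sqrt m\,e^{-p/2}$. □

## D Privacy of One Round

This appendix proves Theorem 6. Given $R,R'$, the scores in (4) are independent and have mean zero.

**Setting I.** By Theorem 5, $dP_1/dP_0-1$ is a conditional expectation of $W$. Hence
$$\chi^2(P_1\|P_0)\le\mathbb EW^2=\sigma_{t_0}^2+2\sigma_d^2\,\mathbb E\|x\|_2^2+\sigma_\rho^2\big(\mathbb E\|x\|_2^2\big)^2.$$
Theorem 3 gives $\sigma_t^2\le\min\{1/t,576/t^2\}$, and Theorem 4 gives $\mathbb E\|x\|_2^2\le\min\{1,4\sigma_\rho^2/m\}$. So the right side is at most each of
$$C\Big(\frac1{t_0^2}+\frac1{d^2}+\frac1{m^2\rho^3}\Big)\qquad\text{and}\qquad C\Big(\frac1{t_0^2}+\frac1{m^3\rho^4}+\frac1{m^2\rho^6}\Big).$$
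Apply (1) to the first if $K\le m^2$, and (2) to the second otherwise. Either way the bound is $C/(A^2K)$.

**Setting II.** We use two standard inequalities for independent centered variables and $p\ge2$. They are the Marcinkiewicz–Zygmund inequality [16] and Rosenthal's inequality [17, Theorem 4.1]:
$$\Big\|\sum X_i\Big\|_p\le C\sqrt p\,\Big(\sum\|X_i\|_p^2\Big)^{1/2},\tag{5}$$
$$\Big\|\sum X_i\Big\|_p\le C\sqrt p\,\Big(\sum\mathbb EX_i^2\Big)^{1/2}+Cp\,\Big(\sum\mathbb E|X_i|^p\Big)^{1/p}.\tag{6}$$

Here $d\ge\lambda\ge8p$. By Theorem 4, except with probability $4\sqrt m\,e^{-p/2}$, both $\|x\|_\infty$ and $\|y\|_\infty$ are at most $300p/d$. Condition on such $R,R'$. Then
$$\|x\|_2^2,\ \|y\|_2^2\le C\min\{p/d,\ mp^2/d^2\}.$$
Call the four terms of (4) $W_0,\dots,W_3$. We show that each has $p$-norm at most $C/(A\sqrt{pK})$. For $W_0$ this is immediate from $\|W_0\|_p\le12p/t_0$, and $W_2$ is symmetric to $W_1$.

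If $K\le m^2$, then (1) gives $\|W_1\|_p\le\|x\|_1\cdot12p/d\le24/(A\sqrt{pK})$. For $W_3$, use (6), $\sigma_\rho^2\le1/\rho$, $m^{2/p}\le e$ and (1):
$$\|W_3\|_p\le\frac{Cp^{3/2}}{\sqrt{m^2\rho^3}}+\frac{Cp^4}{m^2\rho^3}\le\frac C{A\sqrt{pK}}.$$

If $K>m^2$, then (5) and (2) give
$$\|W_1\|_p\le\frac{Cp^{5/2}}{m^{3/2}\rho^2}\le\frac C{A\sqrt{pK}},\qquad\|W_3\|_p\le\frac{Cp^{7/2}}{m\rho^3}\le\frac C{A\sqrt{pK}}.$$

For large $A$ we obtain $\|W\|_p\le\eta/e$. Still conditionally,
$$\mathbb E(|W|-\eta)_+\le\mathbb E|W|^p/\eta^{p-1}\le e^{-p}.$$
The proof of Theorem 5 holds conditionally on $R,R'$. So the two conditional probabilities of $E$ differ by at most $\eta P_0(E\mid R,R')+e^{-p}$. The pair $(R,R')$ has the same law under $P_0$ and $P_1$, and its excluded values contribute at most $4\sqrt m\,e^{-p/2}$. Averaging completes the proof. □

## E From One Round to Many

This appendix proves Theorem 7. Draw $\sigma,\sigma'\in\{\pm1\}^k$ uniformly and independently, where $+1$ means "talk". Let $F_r$ be the test for round $r$. Let $T$ be the value of $\sum_r\sigma_rF_r$ when Alice's actions follow $\sigma$, and $T'$ its value when they follow $\sigma'$.

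Given all the noise, the terms of $T$ are independent with means $g_r/2$. Therefore
$$\mathbb ET\ge ks/2,\qquad\mathbb ET^2\le kv+(kDs/2)^2.$$
In $T'$ the signs are independent of the tests. So $T'$ is symmetric and $\mathbb ET'^2\le kv$.

Apply privacy to each pair $(\sigma,\sigma')$ and average. For all $z\ge0$ this gives
$$\Pr[T>z]-\Pr[T<-z]\le(e^\epsilon-e^{-\epsilon})\Pr[T'>z]+2\delta.$$
Integrate over $0\le z\le b$, and use $(T-b)_+\le T^2/(4b)$:
$$\mathbb ET\le\sinh(\epsilon)\sqrt{kv}+2b\delta+\mathbb ET^2/(4b).$$
For the best $b$, the last two terms sum to $\sqrt{2\delta\,\mathbb ET^2}$. Hence
$$\frac{ks}2\le\big(\sinh\epsilon+\sqrt{2\delta}\big)\sqrt{kv}+\sqrt{2\delta}\,\frac{kDs}2.$$
The final term is at most $ks/4$. For $\epsilon\le1$ we have $(\sinh\epsilon+\sqrt{2\delta})^2\le4(\epsilon^2+\delta)$. Rearranging proves the theorem. □

## F The Path Test

This appendix proves Theorem 8. Let $h=\lfloor m/2\rfloor\ge2$. For a constant $C_1\ge1$ chosen below, put
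$$t=\max\{C_1n/h^2,\ h^{-2/3}\},\quad\mu=\max\{t,t^2\},\quad w=\min\{t,1\},\quad\gamma=(hw)^{-1/2}.$$
Then $\mu w=t^2$, $w=\min\{\mu,1\}$, $hw\ge h^{1/3}$ and $h^2w^3\ge1$.

Let $\mathcal K$ be the set of $h\times h$ matrices whose operator norm is at most 1, whose entries lie in $[-\gamma,\gamma]$, and whose columns each sum to zero. For every integer matrix $Y$, fix a maximizer $\hat U(Y)$ of $\langle U,Y\rangle$ over $U\in\mathcal K$. Let $M$ be an $h\times h$ matrix of independent $\mathrm{Pois}(\mu)$ entries, and let $X_{ai}=M_{ai}-\mu$.

We use two elementary facts. The first is
$$\mathbb E\varphi(M+e_{ai})=\mathbb E[M_{ai}\,\varphi(M)]/\mu.\tag{7}$$
The second follows from exponential moments. If $Y_1,\dots,Y_q$ are binomial or Poisson with means at most $y$, then
$$\mathbb E\max_jY_j\le2y+\ln q.\tag{8}$$

**Lemma 9.** *There is an absolute constant $c_0\in(0,1]$, independent of $C_1$, with $\mathbb E\max_{U\in\mathcal K}\langle U,X\rangle\ge c_0h^{3/2}\sqrt\mu$.*

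*Proof.* Let $G_{ai}=\mathbf 1[M_{ai}>\mu]-\Pr[M_{ai}>\mu]$, and note that $\Pr[M_{ai}>\mu]\le w$. Obtain $\tilde G$ from $G$ by subtracting from each column its average. Then $|\tilde G_{ai}|\le1$, and neither the operator norm nor the Frobenius norm increases. Put $Y=\langle\tilde G,X\rangle$.

We claim that $\mathbb E[G_{11}X_{11}]=\frac12\mathbb E|X_{11}|\ge t/4$. For $\mu\le1$ this holds because $\frac12\mathbb E|X_{11}|\ge\mu e^{-\mu}$. For $\mu\ge1$, Hölder's inequality gives $\mathbb E|X_{11}|\ge\mu^{3/2}/\sqrt{\mu+3\mu^2}\ge\sqrt\mu/2$. Consequently
$$\mathbb EY=h(h-1)\,\mathbb E[G_{11}X_{11}]\ge h^2t/8.$$
Independence of the entries gives $\mathbb E\|G\|_F^4\le2(h^2w)^2$ and $\mathbb E\|X\|_F^4\le5(h^2\mu)^2$. Thus $(\mathbb EY^2)^{1/2}\le2h^2t$.

Seginer's theorem [18] concerns matrices with independent, identically distributed centered entries. It bounds the expected operator norm by a constant times the sum of the expected largest row norm and the expected largest column norm, both Euclidean. Each squared row or column norm of $G$ is at most $hw$ plus a binomial variable of mean at most $hw$. By (8) and $hw\ge h^{1/3}$, we get $\mathbb E\|G\|_{\rm op}\le C\sqrt{hw}$.

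So for an absolute constant $\kappa\ge1$, the event $\mathcal E=\{\|G\|_{\rm op}\le\kappa\sqrt{hw}\}$ fails with probability at most $2^{-10}$. By Cauchy–Schwarz, $\mathbb E[Y\mathbf 1_{\mathcal E}]\ge h^2t/16$. Take $U=\tilde G/(\kappa\sqrt{hw})$ on $\mathcal E$, and $U=0$ otherwise. Then $U\in\mathcal K$ and $\mathbb E\langle U,X\rangle\ge h^{3/2}\sqrt\mu/(16\kappa)$. □

**The statistic.** Let $H_1=\{1,\dots,h\}$ and $H_2=\{h+1,\dots,2h\}$. Let $a,b$ be the observed input chains of Alice and Bob. Set $F=0$ unless $a\in H_1$ and $b\in H_2$. In that case the adversary draws $M$ and an independent copy $M'$, and computes
$$U=\hat U(N[H_1,H_1]+M),\qquad V=\hat U(N[H_2,H_2]+M'),$$
$$B_{ij}=\min\{\beta_{ij},\lceil t\rceil\}\quad(i\in H_1,\ j\in H_2),\qquad F=(UBV^{\mathsf T})_{ab}.$$
Here $V$ is indexed by $H_2\times H_2$.

Condition on the noise. Let $\nu$ be the number of noise messages in the round, and let $Z$ be the noise part of $N[H_1,H_1]$. Put $\Delta_{ij}=1$ if the noise part of $\beta_{ij}$ is less than $\lceil t\rceil$, and $\Delta_{ij}=0$ otherwise.

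**The gap.** Couple the two actions by using the same routes and coins. Talking changes $F$ by

- $U_{aI}V_{bJ}\Delta_{IJ}$, if $I\in H_1$ and $J\in H_2$;
- $U_{aJ}V_{bI}\Delta_{JI}$, if $I\in H_2$ and $J\in H_1$;
- zero, otherwise.

In the second case $U$ and $V$ do not depend on $a$. The columns of $U$ sum to zero, so this case averages to zero over $a$. Applying (7) to the first case gives
$$g=\frac1{m^4\mu^2}\sum_{i\in H_1,\,j\in H_2}\Delta_{ij}\,u_i\,u'_j,\qquad u_i=\mathbb E\sum_aM_{ai}\,\hat U(Z+M)_{ai},$$
where $u'_j$ is defined likewise from the second block.

Because column sums vanish, we may replace $M_{ai}$ by $X_{ai}$ in $u_i$. Columns of matrices in $\mathcal K$ have Euclidean norm at most 1, so $|u_i|,|u'_j|\le\sqrt{h\mu}$. Therefore, for all noise,
$$|g|\le g_*:=h^3/(m^4\mu).$$

Constant matrices are orthogonal to $\mathcal K$, so $\hat U(Z+M)$ also maximizes $\langle U,Z+X\rangle$. Moreover $|\langle U,Z\rangle|\le\gamma\nu$ for all $U\in\mathcal K$. Lemma 9 gives
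$$\sum_iu_i=\mathbb E\langle\hat U(Z+M),X\rangle\ge c_0h^{3/2}\sqrt\mu-2\gamma\nu,$$
and the same bound holds for $\sum_ju'_j$.

Put $\theta=c_0^2/16$ and suppose that $\nu\le\theta h^2t$. Then $\gamma\nu\le\theta h^{3/2}\sqrt\mu$, and at most $\nu/t\le\theta h^2$ of the $\Delta_{ij}$ vanish. It follows that
$$g\ge\big((c_0-2\theta)^2-\theta\big)g_*\ge c_0^2g_*/2.$$
Choose $C_1=8/(\theta c_0^2)$. By Markov's inequality, $\nu>\theta h^2t$ has probability at most $c_0^2/8$. Hence
$$\mathbb Eg\ge\Big(\frac78\cdot\frac12-\frac18\Big)c_0^2g_*\ge s:=\frac{c_0^2g_*}4.$$
We may take $D=4/c_0^2$, and we have $s\ge c/(m\mu)$.

**The second moment.** When Alice is idle, $B$ depends only on the noise. By (7), averaging over $I$ has the same effect as removing Alice's message and weighting by
$$\omega_a=\frac{m-h}m+\frac1{m\mu}\sum_iM_{ai}.$$
The same holds for Bob, with a weight $\omega'_b$ that depends on $M'$. Once both messages are removed, $U$ and $V$ do not depend on $(a,b)$, and
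$$\sum_{a,b}(UBV^{\mathsf T})_{ab}^2\le\|B\|_F^2\le\lceil t\rceil\,\nu.$$
By (8) and $h\mu\ge h^{1/3}$, we have $\mathbb E\max_a\omega_a\le C$. The matrices $M,M'$ and the noise are independent, so under the idle action
$$\mathbb EF^2\le C\lceil t\rceil\,n/m^2\le C(t+1)t\le C\mu.$$
Talking changes $F$ by at most $\gamma^2$, and $\gamma^4=1/(h^2w^2)\le w\le\mu$. Thus $v=C\mu$ serves for both actions.

Finally, $v/s^2\le Cm^2\mu^3=Cm^2\max\{t^3,t^6\}$. If $t=h^{-2/3}$, this is at most a constant. Otherwise $t=C_1n/h^2$, and it is at most $C\max\{n^3/m^4,\ n^6/m^{10}\}$. □
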